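# SHARP LIMITS ON THE VOLTERRA ORDER IN TESTS FOR HIGH DIMENSIONAL COVARIANCE MATRICES

Claude

*Autonomous unpublished manuscript*

Han and Wu (2020) test the off-diagonal entries of a covariance matrix under a Volterra model of fixed order $d$. We let $d\sim\gamma\log n$, with the dimension and the number of innovations unrestricted. Suppose that the innovations are normal, or obey the same hypercontractive inequality, and that no single variance dominates the null matrix. Among covariance matrices of comparable size, the minimax separation in relative Frobenius norm is then $n^{-\beta(\gamma)+o(1)}$, where
$$\beta(\gamma)=\max_{2\le q\le4}\{1-2/q-\gamma\log(q-1)\}.$$
Thresholding the Han–Wu statistic attains this rate. The exponent is linear up to $\gamma=3/8$ and vanishes at $\gamma=1/2$, beyond which no test is uniformly consistent. The lower bounds hold for every standardized innovation law, even when it is known. Under hypercontractivity and the nondegeneracy condition of Han and Wu, their chi-square approximation and half-sampling estimator remain consistent for $\gamma<1/4$, and both can fail for each $\gamma>1/4$.

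*AMS subject classifications:* Primary 62H15, 62C20; secondary 60G15.
*Keywords and phrases:* covariance testing, Volterra model, Wiener chaos, minimax lower bound, half-sampling.

## 1. Introduction

Tests for large covariance matrices rest on a model for the dependence among coordinates. The usual model makes each coordinate a linear function of independent innovations. Han and Wu (2020) allow instead a multilinear polynomial of fixed degree $d$, that is, a Volterra expansion. Their theory for off-diagonal entries needs no relation between the dimension $p$ and the sample size $n$. Expansions of large order approximate any distribution, so the bound on $d$ is the real structural assumption. This paper determines how far it can be relaxed.

**1.1. Optimality and calibration of covariance tests.** Unbiased Frobenius-type statistics were studied in linear models by Chen, Zhang and Zhong (2010). For normal data and an identity null, Cai and Ma (2013) found the minimax separation when $p/n$ is bounded, and Butucea and Zgheib (2016) obtained sharp results for structured alternatives. Hansen, Ploberger and Tong (2026) study local optimality against dense alternatives.

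Approximation by weighted chi-square laws is developed in Xu, Zhang and Wu (2014) and Han and Wu (2020). Its accuracy for U-statistics is examined by Huang and Orbanz (2024) and Chakraborty and Das (2026). Li et al. (2024) and Chen, Pan and Wang (2026) find phase transitions in the tail index for correlation statistics. Huang, Austern and Orbanz (2024) let the degree of a polynomial statistic grow more slowly than $\log n$. We know of no minimax result in which the degree of the data-generating polynomial grows.

**1.2. Volterra models of growing order.** Let $d/\log n\to\gamma$. Under the assumptions of Section 2, which cover normal innovations and every null correlation matrix with $p\ge2$, there are three thresholds.

- At $\gamma=1/4$, the chi-square approximation and half-sampling cease to be uniformly consistent.
- At $\gamma=3/8$, the minimax relative separation ceases to be $3^dn^{-1/2+o(1)}$.
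- At $\gamma=1/2$, uniformly consistent testing ceases to be possible.

The upper bounds follow from hypercontractivity (Bonami (1970), Nelson (1973)). Hermite polynomials show that this inequality has the right exponential order (Larsson-Cohn (2002)). Sums of random exponentials likewise have separate thresholds for the law of large numbers and the central limit theorem (Ben Arous, Bogachev and Molchanov (2005)).

The main work lies in the lower bound, which does not follow from sharpness of a moment inequality. The standard argument for moment classes, as in Devroye et al. (2016), changes a distribution only on a rare event. A polynomial in normal variables cannot be changed only on a rare event, so one might hope to extrapolate its tail from its bulk. We show that this cannot improve the exponent. Up to exponentially small errors, the laws of such polynomials contain a whole nonparametric moment class passed through one fixed Markov kernel.

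**1.3. Organization of the paper.** Section 2 states the results on testing. Section 3 presents the approximation theorem behind the lower bound. Appendix A proves the results of Section 2, and Appendix B proves the approximation theorem.

**1.4. Notation.** We write $|A|_F$ for the Frobenius norm, $\langle A,A'\rangle=\sum_{j\ne k}a_{jk}a'_{jk}$ and $|A|_o=\langle A,A\rangle^{1/2}$. The order $\preceq$ is the semidefinite order. A random variable $Y$ has law $\mathcal L(Y)$ and norms $\|Y\|_q$. A *Gaussian polynomial* is a polynomial in finitely many independent standard normal variables. Constants $c,C$ may change from line to line.

## 2. Testing Off-diagonal Covariances under Growing Order

**2.1. Overview.** Let $X_1,\dots,X_n$ be i.i.d. in $\mathbb R^p$ with mean $\mu$ and covariance $\Sigma$. For a given covariance matrix $\Sigma_0\neq0$, consider
$$H_0:\ |\Sigma-\Sigma_0|_o=0.$$
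Both $p$ and $\Sigma_0$ may depend on $n$ in any way. Put $D_{ii'}=(X_i-X_{i'})(X_i-X_{i'})^T/2$. The statistic $\hat T_n$ of Han and Wu is the average of
$$\langle D_{i_1i_2}-\Sigma_0,\ D_{i_3i_4}-\Sigma_0\rangle\tag{2.1}$$
over distinct $i_1,\dots,i_4$.

**ASSUMPTION 2.1.** The innovations $\xi_1,\xi_2,\dots$ are i.i.d. from a fixed law with mean 0 and variance 1. For some finite $N$ and vectors $a_I\in\mathbb R^p$, each $X_i$ is distributed as
$$\mu+\sum_{I\subset\{1,\dots,N\},\ 1\le|I|\le d}a_I\prod_{l\in I}\xi_l .$$

Let $\mathcal V_d(\Sigma)$ be the set of these laws with covariance $\Sigma$. As in Han and Wu, $N$ is unrestricted.

Fix $\alpha\in(0,1/2)$ and consider the laws in Assumption 2.1 with $|\Sigma|_F\le2|\Sigma_0|_F$. This bound controls the nuisance diagonal. The *minimax separation* $\rho_n^*$ is the infimum of those $\rho$ for which some test has size at most $\alpha$ and power at least $1-\alpha$ whenever $|\Sigma-\Sigma_0|_o\ge\rho|\Sigma_0|_F$.

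The maximum defining $\beta(\gamma)$ is attained at
$$q_\gamma=\begin{cases}4,&\gamma\le3/8,\\ (1+\sqrt{1-2\gamma})/\gamma,&3/8\le\gamma\le1/2,\\ 2,&\gamma\ge1/2.\end{cases}$$
Thus $\beta(\gamma)=1/2-\gamma\log3$ for $\gamma\le3/8$, and $\beta(\gamma)>0$ exactly when $\gamma<1/2$.

**2.2. Minimax properties.** We use two further conditions.

**ASSUMPTION 2.2.** Every polynomial $f$ of degree at most $k$ in the innovations satisfies $\|f\|_q\le(q-1)^{k/2}\|f\|_2$ for $2\le q\le4$.

This holds for Rademacher innovations (O'Donnell (2014), Theorem 9.21). It passes to limits of Rademacher sums, including normal and uniform innovations.

**ASSUMPTION 2.3.** For some constant $c_0>0$, $\max_j\sigma_{jj,0}\le(1-c_0)|\Sigma_0|_F$.

Every correlation matrix with $p\ge2$ satisfies this condition. Our main result is the following lower bound, which does not need Assumption 2.2.

**THEOREM 2.1.** *Suppose Assumptions 2.1 and 2.3 hold, $d\ge2$ and $d/\log n\to\gamma\in[0,\infty)$. There are $c_1=c_1(c_0)>0$ and matrices $0\preceq M\preceq\Sigma_0$ with $|M|_o\ge c_1|\Sigma_0|_F$ such that every sequence of tests $\phi_n$ satisfies*
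$$\liminf_n\Big\{\sup_{\mathcal V_d(\Sigma_0)}\mathsf E\phi_n+\sup_{\mathcal V_d(\Sigma_0+\vartheta_nM)}\mathsf E(1-\phi_n)\Big\}\ge1\tag{2.2}$$
*in each of the following cases:*

*(i) $0<\vartheta_n\le n^{-\beta(\gamma)-\eta}$ for a fixed $\eta>0$;*

*(ii) $\gamma>1/2$ and $0<\vartheta_n\le n^{c}$, where $c>0$ depends only on $\gamma$.*

In case (ii), even a perturbation polynomially larger than $\Sigma_0$ can go undetected. The next theorem gives the matching upper bound.

**THEOREM 2.2.** *Suppose Assumptions 2.1 and 2.2 hold. Put $\Delta=\Sigma-\Sigma_0$ and $\psi_n=\min_{2\le q\le4}(q-1)^dn^{2/q-1}$. There is an absolute constant $C$ such that, for all $n\ge4$, $p$ and $d$,*
$$\mathsf E\big|\hat T_n-|\Delta|_o^2\big|\le C\big(\psi_n|\Sigma|_F|\Delta|_o+\psi_n^2|\Sigma|_F^2\big).$$

**COROLLARY 2.1.** *Under Assumptions 2.1–2.3, if $d\ge2$ and $d/\log n\to\gamma\in[0,\infty)$, then*
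$$\rho_n^*=n^{-\beta(\gamma)+o(1)}.$$
*The rate is attained by rejecting when $\hat T_n>C_\alpha\psi_n^2|\Sigma_0|_F^2$. If $\gamma>1/2$, then $\liminf\rho_n^*>0$.*

**REMARK 2.1.** Han and Wu assume $\mathsf E\xi_1^3=0$. If also $\mathsf E\xi_1^4\le9$, Assumption 2.2 holds for multilinear $f$ at $q=4$ (O'Donnell (2014), Corollary 9.6). For $\gamma\le3/8$ the proof of Corollary 2.1 uses nothing more. The exponent $1/2-\gamma\log3$ is therefore exact in that range for all such laws, including the standardized $t_5$. □

**2.3. Estimating the null distribution.** Let $W_i$ be the vector of off-diagonal entries of $(X_i-\mu)(X_i-\mu)^T-\Sigma$. Let $\Gamma$ be its covariance matrix, and $\Gamma_G$ the corresponding matrix for $N(0,\Sigma)$ data. The next condition is Assumption 2.2 of Han and Wu.

**ASSUMPTION 2.4.** $\Gamma\ne0$ and $|\Gamma|_F\ge c|\Gamma_G|_F$ for some constant $c>0$.

Let $F$ be the distribution function of $n\hat T_n$. Let $F_\Gamma$ be that of $|Y|^2-\operatorname{tr}\Gamma$ with $Y\sim N(0,\Gamma)$.

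Take $n$ even and $B\subset\{1,\dots,n\}$ with $|B|=n/2$. Let $J_B$ be $\hat T_n$ computed from $B$ alone. Let $C_B$ be the average of (2.1) over $i_1\neq i_2$ in $B$ and $i_3\neq i_4$ in $B^c$. The half-sampling estimator $\tilde F$ is the empirical distribution function, over all $B$, of
$$T_B=(n/4)(J_B+J_{B^c}-2C_B).$$

**THEOREM 2.3.** *Suppose the innovation law satisfies Assumption 2.2 and $d/\log n\to\gamma$.*

*(i) If $\gamma<1/4$, then for every sequence of null models satisfying Assumptions 2.1 and 2.4,*
$$\sup_t|F(t)-F_\Gamma(t)|\to0\quad\text{and}\quad\sup_t|\tilde F(t)-F(t)|\xrightarrow{\mathsf P}0.$$

*(ii) If $\gamma>1/4$, there are such models with $p=2$ for which both conclusions fail along a subsequence.*

**REMARK 2.2.** We do not determine the factor $n^{o(1)}$ in Corollary 2.1, nor consistency at the endpoints $\gamma=1/4$ and $\gamma=1/2$. Theorem 2.3(ii) concerns estimation of $F$, rather than the size of a test at a given level. The test in Corollary 2.1 requires knowledge of $d$. □

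## 3. A Nonparametric Class inside Wiener Chaos

**3.1. Hermite polynomials.** Let $H_m$ be the orthonormal Hermite polynomials for $N(0,1)$. Define an even $C^1$ function $G$ by $G(z)=z^2/4$ for $0\le z\le2$, and
$$G(a+1/a)=\log a+\frac12+\frac1{2a^2},\qquad a\ge1.$$
Then $G'(a+1/a)=1/a$ and $G(z)\le\min(|z|,z^2/4)$. We use two classical estimates:
$$|H_m(x)|\le Cm^{1/4}e^{mG(x/\sqrt m)},\qquad x\in\mathbb R,\tag{3.1}$$
$$m^{1/4}H_m(z\sqrt m)e^{-mG(z)}\to(2\pi)^{-1/4}(1-a^{-2})^{-1/2},\tag{3.2}$$
the latter uniformly for $z=a+1/a$ in compact subsets of $(2,\infty)$. The first is Cauchy's bound for the generating function $e^{xt-t^2/2}$ on $|t|=\sqrt m/a$, with $a=1$ when $|x|\le2\sqrt m$. The second is the Plancherel–Rotach formula (Szegő (1975), Theorem 8.22.9).

Differentiation gives, for $t>2$,
$$\max_{z\ge0}\{tG(z)-z^2/2\}=(t/2)\log(t-1).\tag{3.3}$$
The unique maximizer is $z=t/\sqrt{t-1}>2$, where $2G(z)=\log(t-1)+t/(t-1)$.

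**3.2. The approximation theorem.** Fix $A>0$ and $0<\varepsilon\le1/5$. Put $b=1+\varepsilon$ and $\bar r=9e^A$. For an integer $\ell$, define
$$\theta_r=\frac{2rb-1}{2b-1},\qquad w(y)=\max_{1\le r\le\bar r}\big(y/\theta_r^{\ell}\big)^r,\qquad y\ge0.$$
The function $r\log\theta_r$ is strictly convex, with derivative $s_r=\log\theta_r+2rb/(2rb-1)$. Hence $w(y)\ge y$, and
$$w(y)=y\ \text{ for }y\le e^{\ell s_1},\qquad w(e^{\ell s_r})=\exp\Big\{\frac{2r^2b\,\ell}{2rb-1}\Big\}.\tag{3.4}$$
A bound on $\mathsf Ew(Y)$ is close to the moment condition that hypercontractivity imposes on the square of a polynomial of degree $\ell$.

**THEOREM 3.1.** *For all sufficiently large $\ell$ there is a Markov kernel $K$ from $[0,\infty)$ to $\mathbb R$ with*
$$\int x^2K(y,dx)=a_0+a_1y,\qquad1\le a_0\le\ell^3,\quad e^{-3\varepsilon\ell}\le a_1\le1,$$
*and with the following properties.*

*(i) For every $Y\ge0$ with $\mathsf Ew(Y)\le e^{-2\varepsilon\ell}$, there is a centered Gaussian polynomial $V$ of degree at most $(1+4\varepsilon)\ell$ such that*
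$$d_{TV}\big(\mathcal L(V),\mathcal L(Y)K\big)\le e^{-A\ell},\qquad|\mathsf EV^2-a_0-a_1\mathsf EY|\le2e^{-A\ell}.$$

*(ii) If $f$ is any Gaussian polynomial of degree at most $\ell$, then $\mathcal L(f^2)K$ is exactly the law of a centered Gaussian polynomial of degree at most $(1+4\varepsilon)\ell$.*

The proof first uses Wiener's Tauberian theorem to cancel a discrepancy between two laws up to a small relative error. It then iterates, as in the proof of the open mapping theorem. Poisson counts make sums of independent polynomials behave like mixtures. The classical beta–gamma independence and the Poisson representation of the noncentral chi-square law keep the result a polynomial.

## APPENDIX A: PROOFS OF THE RESULTS IN SECTION 2

**LEMMA A.1.** *Under Assumption 2.3 there is $0\preceq M\preceq\Sigma_0$ with $|M|_o\ge c_1|\Sigma_0|_F$.*

PROOF. If $|\Sigma_0|_o\ge c_0|\Sigma_0|_F/2$, take $M=\Sigma_0$. Otherwise the ordered eigenvalues of $\Sigma_0$ satisfy $\lambda_1\le(1-c_0/2)|\Sigma_0|_F$, so $\sum_{j\ge2}\lambda_j^2\ge c_0|\Sigma_0|_F^2/2$.

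On the unit circle of a plane with orthogonal projection $P$, the average of $\sum_jv_j^4$ is $\frac38\sum_jP_{jj}^2\le3/4$. The plane spanned by eigenvectors $2k-1$ and $2k$ thus contains a unit vector $v_k$ with $|v_kv_k^T|_o^2\ge1/4$. Let $M=\sum_k\iota_k\lambda_{2k}v_kv_k^T$ with independent Bernoulli$(1/2)$ variables $\iota_k$. Then $0\preceq M\preceq\Sigma_0$ and
$$\mathsf E|M|_o^2\ge\frac1{16}\sum_k\lambda_{2k}^2\ge\frac1{32}\sum_{j\ge2}\lambda_j^2.\qquad\square$$

**LEMMA A.2.** *Let $d\ge2$ and $0\preceq M\preceq\Sigma_0$. Let $V_0,V_1$ be Gaussian polynomials of degree at most $d-1$, with $v_j=\mathsf EV_j^2>0$. If $0<\vartheta_n<v_1/v_0-1$, the expression in braces in (2.2) is at least*
$$1-d_{TV}\big(\mathcal L(V_0)^{\otimes n},\mathcal L(V_1)^{\otimes n}\big).$$

PROOF. Choose $\sigma>0$ with $(v_1-v_0)/(v_0+\sigma^2)=\vartheta_n$. With independent standard normal $Z_0\in\mathbb R$ and $Z,Z'\in\mathbb R^p$, put
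$$X^{(j)}=\frac{V_j+\sigma Z_0}{(v_0+\sigma^2)^{1/2}}M^{1/2}Z+(\Sigma_0-M)^{1/2}Z'.$$
The covariances are $\Sigma_0$ and $\Sigma_0+\vartheta_nM$, and data processing gives the bound for these two laws. It remains to place them within Assumption 2.1.

Expand $V_j$ in products of Hermite polynomials. Assign $N$ separate innovations to each normal variable, and replace $H_k$ by $\binom Nk^{-1/2}$ times their $k$th elementary symmetric polynomial. The result $V_j^{(N)}$ is multilinear and has second moment $v_j$. It converges in law to $V_j$ as $N\to\infty$ (Rubin and Vitale (1980)). Hence $V_j^{(N)}+\sigma Z_0$ converges in total variation.

Next replace each coordinate of $(Z_0,Z,Z')$ by $u^T\boldsymbol\xi$. Each coordinate has its own $N$ innovations and its own uniform unit vector $u\in\mathbb R^N$, drawn once for the whole sample. For every value of these vectors, the model has order at most $d$ and the required covariance.

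The vector $(u^T\boldsymbol\xi_i)_{i\le n}$ has the law of $\Xi^{1/2}\sqrt N(u_1,\dots,u_n)^T$, where $\Xi=(\boldsymbol\xi_i^T\boldsymbol\xi_{i'}/N)_{i,i'}\to I_n$. By Scheffé's lemma it converges in total variation to $N(0,I_n)$. For fixed $n$, the mixtures of sample laws therefore converge in total variation to the sample laws of $X^{(j)}$. Let $N\to\infty$. □

**PROOF OF THEOREM 2.1.** Take $M$ from Lemma A.1. If $\gamma=0$, apply Lemma A.2 to $V_0\sim N(0,1)$ and $V_1=(1+2\vartheta_n)^{1/2}V_0$, noting that $n\vartheta_n^2\to0$.

For $\gamma>0$, use Theorem 3.1 with $A=4/\gamma$, small $\varepsilon$, and $\ell=\lfloor(d-1)/(1+4\varepsilon)\rfloor$. Then $e^{-A\ell}\le n^{-2}$ for large $n$.

*Case $0<\gamma\le1/2$.* Put $q=q_\gamma$, $r=q/2$, and
$$y=e^{\ell s_r},\qquad\pi=\frac{e^{-2\varepsilon\ell}}{2w(y)},\qquad\pi'=\frac{\min\{\pi,(\pi/n)^{1/2}\}}{\log n}.$$
For $j=0,1$, let $Y_j$ equal $y$ with probability $\pi+j\pi'$ and 0 otherwise. Both satisfy the condition in Theorem 3.1(i). Their chi-square divergence is at most $2/(n\log^2n)$. The corresponding polynomials $V_0,V_1$ thus have sample laws at total variation distance $o(1)$. Moreover,
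$$v_0\le2\ell^3,\qquad v_1-v_0\ge a_1y\pi'-4n^{-2}.$$

Let $\gamma'=\gamma q^2/\{2(q-1)\}$. Then $\gamma'\le1$, and either $\gamma'=1$ or $q=4$. By (3.4),
$$\frac{\log(a_1y\pi')}{\log n}=\gamma\log(q-1)+\frac{2\gamma'}q-\frac{1+\gamma'}2+O(\varepsilon)+o(1)=-\beta(\gamma)+O(\varepsilon)+o(1).$$
For small $\varepsilon$, Lemma A.2 proves (i) in this case.

*Case $\gamma>1/2$.* Fix $u\in(1/\gamma,2)$. Choose $b'>1$ close to 1, and then $\kappa$, so that
$$b'u<2,\qquad(b'-1)u<\kappa<\log(2b'-1).$$
For standard normal $Z$, put
$$f^2=e^{-\kappa\ell}H_\ell(\sqrt{b'}Z)^2,\qquad Y=f^2\mathbf 1\{Z^2\le2u\ell\}.$$
By (3.1), $Y\le e^{b'u\ell}$ for large $\ell$, and $\mathsf EY\le C\ell e^{\{(b'-1)u-\kappa\}\ell}$. Since $s_1\to2$ as $\varepsilon\to0$, for small $\varepsilon$ we have $\mathsf Ew(Y)=\mathsf EY\le e^{-2\varepsilon\ell}$. Also $\mathsf P(Y\ne f^2)\le e^{-u\ell}=o(1/n)$. On the other hand, (3.2) and (3.3) give
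$$\mathsf Ef^2\ge\exp\big[\{\log(2b'-1)-\kappa-o(1)\}\ell\big].$$
Take $V_0$ from Theorem 3.1(i) applied to $Y$, and $V_1$ from part (ii) applied to $f$. Their sample laws are at distance $o(1)$, and $v_1/v_0\ge n^{2c}$ for some $c>0$ if $\varepsilon$ is small. Lemma A.2 proves (ii), and with it the rest of (i). □

**PROOF OF THEOREM 2.2.** Fix $q\in[2,4]$, and put $r=q/2$ and $\kappa=(q-1)^d$. Let $\tilde X=(X_1-X_2)/\sqrt2$, and let $\tilde X'$ be an independent copy. Assumption 2.2 gives $\|(u^T\tilde X)^2\|_r\le\kappa u^T\Sigma u$. By spectral decomposition and Minkowski's inequality, for every symmetric matrix $P$,
$$\|\tilde X^TP\tilde X\|_r\le\kappa\operatorname{tr}\{(P^2)^{1/2}\Sigma\}\le\kappa|P|_F|\Sigma|_F.$$
Conditioning on $\tilde X'$ then gives
$$\|\langle\tilde X\tilde X^T,\tilde X'\tilde X'^T\rangle\|_r\le\|(\tilde X^T\tilde X')^2\|_r+\sum_j\|\tilde X_j^2\|_r^2\le2\kappa^2|\Sigma|_F^2.$$

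We now use Hoeffding's representation of a U-statistic. It expresses $\hat T_n$ as an average, over permutations, of variables $\langle\Delta+E,\Delta+E'\rangle$. Here $E$ and $E'$ are independent means of $m=\lfloor n/4\rfloor$ i.i.d. copies of $\tilde X\tilde X^T-\Sigma$.

By von Bahr and Esseen (1965), the $L^r$ norm of a mean of $m$ centered i.i.d. variables is at most $2m^{1/r-1}$ times that of one variable. Centering at most doubles an $L^r$ norm. Applying these facts in each argument yields
$$\|\langle\Delta,E\rangle\|_r\le4\kappa m^{1/r-1}|\Delta|_o|\Sigma|_F,\qquad\|\langle E,E'\rangle\|_r\le32\kappa^2m^{2/r-2}|\Sigma|_F^2.$$
Minimize over $q$. □

**PROOF OF COROLLARY 2.1.** Theorem 2.2 and Markov's inequality give $\rho_n^*\le C'_\alpha\psi_n=n^{-\beta(\gamma)+o(1)}$ for the stated test. For $\vartheta_n\le1$ we have $|\Sigma_0+\vartheta_nM|_F\le2|\Sigma_0|_F$, so Theorem 2.1 gives the lower bounds. □

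**PROOF OF THEOREM 2.3.** Take $\mu=0$. For a sign vector $\epsilon$, put
$$Q(\epsilon)=n^{-1}\sum_{i\ne i'}\epsilon_i\epsilon_{i'}W_i^TW_{i'},$$
and let $\epsilon^B$ equal 1 on $B$ and $-1$ on $B^c$. For any null law with finite fourth moments satisfying Assumption 2.4,
$$\|n\hat T_n-Q(\mathbf 1)\|_2+\|T_B-Q(\epsilon^B)\|_2\le Cn^{-1/2}|\Gamma|_F.\tag{A.1}$$

This is the reduction used by Han and Wu. To verify it, write the off-diagonal part of $D_{12}-\Sigma_0$ as $(W_1+W_2)/2$ minus that of $(X_1X_2^T+X_2X_1^T)/2$. The latter has covariance $\Gamma_G/2$. Thus (2.1) splits into completely degenerate kernels of orders two, three and four. The averages of the last two have variances $O(n^{-3}|\Gamma|_F|\Gamma_G|_F)$ and $O(n^{-4}|\Gamma_G|_F^2)$. The second-order coefficients differ from those of $Q$ by $O(n^{-2})$.

(i) Normalize $|\Gamma|_F=1$. The laws $F_\Gamma$ are tight and give mass at most $(4h/\pi)^{1/2}$ to intervals of length $h$ (Han and Wu (2020), Lemma F.2). Passing to a subsequence, let them converge to a continuous $F_\infty$.

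Since $\gamma<1/4$, we can choose $\delta\in(0,1]$ so that $\kappa=(1+\delta)^d$ satisfies $x_n:=\kappa^{2+\delta}n^{-\delta/2}\to0$. Assumption 2.2, applied in degree $2d$, gives
$$\|u^TW_1\|_{2+\delta}\le\kappa(u^T\Gamma u)^{1/2},\qquad\|W_1^T\Gamma W_1\|_{1+\delta/2}\le\kappa^2.$$
Normal vectors $Y_i\sim N(0,\Gamma)$ obey the same bounds.

Replace the $W_i$ by the $Y_i$ one at a time in the joint characteristic function of $(Q(\epsilon),Q(\epsilon'))$. The forms are affine in each $W_i$, so terms of orders one and two cancel. By Rosenthal's inequality, applied conditionally on the vector being replaced, the total error is at most
$$Cn^{-1-\delta}\big(n^{1+\delta/2}+n\kappa^{2+\delta}\big)\kappa^{2+\delta}=C(x_n+x_n^2)\to0.$$

For the normal vectors, $Q(\epsilon)=|n^{-1/2}\sum\epsilon_iY_i|^2-\operatorname{tr}\Gamma+O_{\mathsf P}(n^{-1/2})$. With $t=\epsilon^T\epsilon'/n$, the two normalized sums can be written as $Y$ and $Y'=tY+(1-t^2)^{1/2}Y''$, where $Y,Y''$ are i.i.d. Furthermore $\big\||Y'|^2-|Y''|^2\big\|_2\le C|t|$.

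For independent uniform halves $B,B'$ we have $t\to0$ in probability. Hence $n\hat T_n\Rightarrow F_\infty$ and $(T_B,T_{B'})\Rightarrow F_\infty\otimes F_\infty$. As in Hoeffding (1952), $\tilde F(x)$ has mean tending to $F_\infty(x)$ and variance tending to zero. Continuity of $F_\infty$ makes both convergences uniform.

(ii) Choose $b'\in(1/2,2\gamma)$ and $q\in(2/b',4)$. Let $V=H_m(\sqrt{b'}Z)$, and let $t_m$ maximize $t^q\mathsf P(|V|\ge t)$. Let $n=n_m$ be an even integer nearest to $1/\mathsf P(|V|\ge t_m)$.

By (3.1), $\mathsf P(|V|\ge Cm^{1/4}e^{mG(z)})\le e^{-mz^2/(2b')}$ for all $z\ge0$. By (3.2), this exponent is exact for $z>2$. It follows from (3.3) that
$$\frac{\log t_m}m\to G(z_*),\qquad\frac{\log n}m\to\frac{z_*^2}{2b'}>\frac1\gamma,$$
where $z_*>2$ maximizes $qG(z)-z^2/(2b')$. In particular, $m+1\le d$ eventually. The function $4G(z)-z^2/(2b')$ has positive derivative at $z_*$, so $n\mathsf EV^4/t_m^4\to\infty$.

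Replace $V$ by $V^{(N)}/t_m$, with $V^{(N)}$ as in Lemma A.2 and $N$ large. By weak convergence to a continuous law and Fatou's lemma, we can arrange that
$$n\mathsf P(|V|\ge t)\le2t^{-q}+n^{-1}\ \ (t>0),\qquad n\mathsf P(|V|\ge1)\to1,\qquad n\mathsf EV^4\to\infty.$$
Take $X=V(\zeta_1,\zeta_2)^T$, where $\zeta_1,\zeta_2$ are standardized sums of $N$ further innovations each. Its covariance is diagonal, and $|\Gamma|_F=2\mathsf EV^4\ge|\Gamma_G|_F$.

Replacing $V$ by $V\mathbf 1\{|V|\le h\}$ changes the sample with probability at most $2h^{-q}+o(1)$. It preserves $H_0$ and Assumption 2.4, and it makes $n|\Gamma|_F$ bounded because $q<4$. Apply (A.1) and let $h\to\infty$. With $U_i=X_{i1}X_{i2}$ and uniform $B$, we obtain
$$n^2\hat T_n=O_{\mathsf P}(1),\qquad nT_B=2\sum_{i\ne i'}\epsilon_i^B\epsilon_{i'}^BU_iU_{i'}+o_{\mathsf P}(1).\tag{A.2}$$
Thus $n\hat T_n/|\Gamma|_F\to0$ in probability, whereas its approximating law is $\chi_1^2-1$. The first conclusion fails.

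Now fix $h$. With probability bounded away from zero, there are distinct indices with $|U_i|,|U_{i'}|\ge h+1$ and $|U_j|,|U_{j'}|\le1$. At least a quarter of the balanced sign vectors have $\epsilon_j=-\epsilon_i$ and $\epsilon_{j'}=-\epsilon_{i'}$. Group these into quadruples by their other coordinates.

On each quadruple, the average of $\epsilon_i\epsilon_{i'}$ times the leading term of $nT_B$ in (A.2) is $4(U_i-U_j)(U_{i'}-U_{j'})$. That term therefore has absolute value at least $4h^2$ for at least $1/16$ of all halves. For large $h$, however, $\limsup\mathsf P(|n^2\hat T_n|\ge h^2)<1/100$. The second conclusion fails as well. □

## APPENDIX B: LEMMAS AND PROOF OF THEOREM 3.1

Constants may depend on $A$ and $\varepsilon$, but never on $\ell$. Put $y_*=e^{\varepsilon\ell}$ and $y^*=e^{\ell s_{\bar r}}$. The definition of $w$ gives
$$w(uy)\le\max(u,u^{\bar r})w(y)\quad(u\ge0),\qquad w(y)\ge e^{A\ell}y\quad(y\ge y^*).\tag{B.1}$$
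The second bound uses $\theta_2\le3$ and $s_{\bar r}\ge\log\bar r$.

The maximizing $r$ in $w(e^{\ell s})$ is a continuous function $r(s)$. It equals 1 for $s\le s_1$ and solves $s_r=s$ for $s_1\le s\le s_{\bar r}$. Consequently, if $\ell^{-1}\log y\to s$, then
$$w(uy)/w(y)\to u^{r(s)}\quad\text{locally uniformly in }u\ge0.\tag{B.2}$$

A *block* is a variable $\tau R^2$, where $\tau$ is the square of a Gaussian polynomial of degree at most $(1+\varepsilon)\ell-1$ and $R$ is an independent standard normal variable. Let $\nu(t)=(2\pi)^{-1/2}\exp(t/2-e^t/2)$ be the density of $\log R^2$. For signed measures on $[0,\infty)$, put $\|\Lambda\|_w=\int w\,d|\Lambda|$.

**LEMMA B.1.** *Let $g$ be integrable on $(0,\infty)$ with bounded support, and let $\eta>0$. Along a sequence $\ell\to\infty$, let $y\in[y_*,y^*]$ satisfy $\ell^{-1}\log y\to s$. Put $\Lambda(dx)=g(x/y)\,dx/y$. There is a constant $J$ such that, eventually, there are blocks $\tau_jR^2$ and reals $c_j$, $j\le J$, with*
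$$\Big\|\Lambda-\sum_jc_j\mathcal L(\tau_jR^2)\Big\|_w\le\eta w(y),\qquad|c_j|\le J\ell^{1/2}w(y),\qquad\mathsf Ew(\tau_j)\le J\ell^{-1/2}.$$

PROOF. *Step 1: an envelope.* For $m\le\ell$, put
$$E_m(x)=(2b-1)^{-m}e^{2mG(x/\sqrt m)},\qquad z_r=\frac{2rb}{\sqrt{2rb-1}}>2.$$
By (3.3), $E_m(x)^re^{-x^2/(2b)}$ has maximum $\theta_r^{rm}$. It is attained at $x=z_r\sqrt m$, where $E_m=e^{ms_r}$. Hence
$$w(E_m(x))e^{-x^2/(2b)}\le1\quad\text{for all }x.\tag{B.3}$$

If $y\le e^{\ell s_1}$, take $m=\lceil(\log y)/s_1\rceil$ and $x_0=z_1\sqrt m$. Otherwise take $m=\ell$ and $x_0=z_{r'}\sqrt m$, where $e^{\ell s_{r'}}=y$. In both cases $E_m(x_0)\asymp y$, and (B.3) is an equality at $x_0$. Also $m/\ell\to m_0>0$ and $x_0/\sqrt m\to z_r$, where $r=r(s)$.

*Step 2: localization.* Fix $\lambda\in(0,\varepsilon/2)$, odd integers $k$ with $k/\ell\to\lambda$, and a large constant $D$ depending only on $\bar r$. Write $v=\sqrt\ell(x-x_0)$. For odd $k$, the function $\sin(k\arcsin u)$ is a Chebyshev polynomial up to sign. We may therefore define polynomials
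$$P(x)=\frac{\sin(k\arcsin u)}{ku}\bigg|_{u=v/(D\ell)},\qquad\tau(x)=y\Big\{\frac{H_m(x)P(x)^2}{H_m(x_0)}\Big\}^2.$$
Let $\phi$ be the $N(0,b)$ density, and let $\tau$ denote $\tau(x)$ with $x\sim N(0,b)$. Then $\tau R^2$ is a block for large $\ell$.

Put $c=2\sqrt{m_0}\,G'(z_r)>0$, and note that $z_r=2rbG'(z_r)$. Write $\operatorname{sinc}t=(\sin t)/t$. For fixed $v$, (3.2) and (B.2) give
$$\frac{\tau(x)}y\to e^{cv}\operatorname{sinc}^4(\lambda v/D),\qquad\frac{w(\tau(x))\phi(x)}{w(y)\phi(x_0)}\to|\operatorname{sinc}(\lambda v/D)|^{4r}.\tag{B.4}$$

The second convergence also holds in $L^1(dv)$. To see this, note that $w(y)\phi(x_0)\asymp1$ and consider two ranges.

- For $|v|\le D\ell$ we have $|P|\le C/(1+|v|)$. Estimate (3.2) gives $\tau(x)\le CE_m(x)P^4$ when $|v|/\ell$ is below a small constant, and (3.1) gives $\tau(x)\le C\ell E_m(x)P^4$ everywhere. Thus $\tau(x)\le C(1+|v|)^{-3}E_m(x)$. By (B.1) and (B.3), the second ratio in (B.4) is at most $C(1+|v|)^{-3}$.
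- For $|v|>D\ell$ we have $|P|\le e^{|v|/D}$, $E_m(x)\le e^{4|v|}$ and $x^2/(2b)\ge D|v|/16$. Since $w(t)\le\max(1,t^{\bar r})$, the ratio is at most $Ce^{-|v|}$ when $D$ is large.

*Step 3: the limiting profiles.* Let $\Theta\Lambda$ be the image of $w\,d\Lambda$ under $x\mapsto\log(x/y)$. Its total variation norm is $\|\Lambda\|_w$. Put $a_\ell=w(y)\phi(x_0)/\sqrt\ell\asymp\ell^{-1/2}$. By Step 2, $\Theta\mathcal L(\tau)/a_\ell$ converges weakly to a finite measure. In particular, $\mathsf Ew(\tau)=O(\ell^{-1/2})$.

The density of $\Theta\mathcal L(\tau R^2)$ at $t$ is
$$\int\frac{w(ye^t)}{w(ye^{t'})}\,\nu(t-t')\,\Theta\mathcal L(\tau)(dt').$$
By (B.1), the integrand is dominated by a bounded integrable function of $t-t'$. By (B.2), it converges locally uniformly to $e^{r(t-t')}\nu(t-t')$. Hence $\Theta\mathcal L(\tau R^2)/a_\ell$ converges in $L^1(\mathbb R)$ to a function $\Psi_\lambda$ with Fourier transform
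$$\hat\Psi_\lambda(u)=\mathsf E|R|^{2r+2\mathrm iu}\int|\operatorname{sinc}(\lambda v/D)|^{4r+4\mathrm iu}e^{\mathrm icuv}\,dv.$$
Replacing $\tau$ by $e^{t_0}\tau$ changes the limit to $e^{rt_0}\Psi_\lambda(\cdot-t_0)$.

*Step 4: no common zero.* The first factor is a nonzero multiple of a value of the gamma function, so it never vanishes. At $u=0$ the integral is positive.

For $u\ne0$, the function $|\operatorname{sinc}v|^{4r+4\mathrm iu}$ is even, continuous and integrable, but it is not $C^\infty$ at $v=\pi$. Its Fourier transform is therefore even and not compactly supported. So it is nonzero at $cuD/\lambda$ for some $\lambda\in(0,\varepsilon/2)$.

Wiener's theorem (Rudin (1991), Theorem 9.4) says that translates of a family in $L^1(\mathbb R)$ span a dense subspace if their Fourier transforms have no common zero. Finally, $\Theta\Lambda/w(y)$ converges in $L^1$ to $e^{(r+1)t}g(e^t)$. Approximate this limit within $\eta/2$ by a finite real combination of translates of the $\Psi_\lambda$. The resulting coefficients $c_j$ are fixed multiples of $w(y)/a_\ell$. □

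**Poisson counts.** For $Y\ge0$, let $[Y]$ be the law of a count that is Poisson$(Y/y_*)$ given $Y$. Let $U$ be an independent uniform variable on $[0,1]$. Let $S$ be the Markov operator sending the point mass $\delta_k$ to the law of Binomial$(k,U^2)$. For independent $Y,Y'$,
$$[Y+Y']=[Y]*[Y'],\qquad[U^2Y]=S[Y].$$

Put $\omega(0)=1$ and $\omega(k)=w(ky_*)/y_*$ for $k\ge1$. For signed measures on the nonnegative integers, put $\|\mu\|=\sum_k\omega(k)|\mu(k)|$. The weight $\omega$ is nondecreasing, and $k\le\omega(k)\le k^{\bar r}$ for $k\ge1$. By (B.1),
$$\|S\mu\|\le\|\mu\|,\qquad\|\mu*\mu'\|\le2^{\bar r}\|\mu\|\,\|\mu'\|.\tag{B.5}$$

Define $\Pi\Lambda=\int\{\mathrm{Poisson}(y/y_*)-\delta_0\}\,\Lambda(dy)$. The $\bar r$th moment of Poisson$(t)$ is at most $C\max(t,t^{\bar r})$. Treating $y\le y_*$ and $y>y_*$ separately, we get
$$\|\Pi\Lambda\|\le C\|\Lambda\|_w/y_*,\qquad\Pi\mathcal L(Y)=[Y]-\delta_0.\tag{B.6}$$

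We also need a local limit. Let $k\to\infty$, $k'/k\to1$ and $j/k\to t\in(0,1)$. By the beta and gamma integrals, both $k\,S\delta_{k'}(j)$ and $k\,[ky_*U^2](j)$ tend to $1/(2\sqrt t)$, the density of $U^2$. Scheffé's lemma shows that the two laws merge in total variation. Since $\omega(j)/\omega(k)\le\max(1,j/k)^{\bar r}$, and the counts divided by $k$ have bounded moments of every order,
$$\|S\delta_{k'}-[ky_*U^2]\|=o(\omega(k))\quad\text{uniformly in }\ell.\tag{B.7}$$

Let $k^*=\lfloor y^*/y_*\rfloor$.

**LEMMA B.2.** *For each $\eta>0$ there is $J$ such that, for all $\ell\ge J$ and $1\le k\le k^*$, there are blocks $\tau_{kj}R^2$ and reals $c_{kj}$, $j\le J$, with*
$$\Big\|S\delta_k-\delta_0-\sum_jc_{kj}\big([\tau_{kj}R^2]-\delta_0\big)\Big\|\le\eta\,\omega(k),$$
$$|c_{kj}|\le J\ell^{1/2}y_*\omega(k),\qquad\mathsf Ew(\tau_{kj})\le J\ell^{-1/2}.$$

PROOF. Otherwise there is a counterexample $(\ell,k)$ for every $J$. Put $y=ky_*$. Pass to a subsequence on which $\ell^{-1}\log y$ converges and $k$ either tends to infinity or is constant. By Lemma B.1 and (B.6), a contradiction follows once we find a fixed $g$ for which, eventually,
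$$\|S\delta_k-\delta_0-\Pi\Lambda\|\le\eta\,\omega(k)/2.$$

If $k\to\infty$, take the density of $U^2$ and use (B.7).

If $k$ is constant, $\Pi\Lambda$ does not depend on $\ell$. Work in the space of summable sequences with weights $\max(1,j^{\bar r})$, whose norm dominates $\|\cdot\|$. Suppose a sequence $\chi(j)=O(j^{\bar r})$ annihilates $\Pi\Lambda$ for every $g\in C_c(0,\infty)$. Then $\sum_j\{\chi(j)-\chi(0)\}t^j/j!=0$ for all $t>0$. So $\chi$ is constant and annihilates $S\delta_k-\delta_0$. The Hahn–Banach theorem supplies $g$. □

Independent sums allow only integer numbers of blocks. The next lemma obtains real coefficients from small changes of scale.

**LEMMA B.3.** *Fix $\eta\in(0,1)$. For large $\ell$ there is a sum $Y^-$ of at most $C_\eta\ell$ independent blocks with the following property. Let $\mu$ be supported on $\{0,\dots,k^*\}$, with total mass zero and $\|\mu\|\le2y_*^{-2}$. Then some sum $Y^+$ of equally many independent blocks satisfies*
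$$\|S\mu-([Y^+]-[Y^-])\|\le\eta\|\mu\|.$$
*Every block $Y$ in either sum has $\mathsf Ew(Y)\le1$.*

PROOF. By (B.7), there is $h_0>0$ such that $\|S\delta_k-S\delta_{k'}\|\le\eta\omega(k)/4$ whenever $k'\le k\le(1+h_0)k'$. Here we use that $k\ne k'$ forces $k'\ge1/h_0$.

Round each $k\ge1$ down to a fixed grid of $O(\ell)$ integers with this relative spacing. This turns $\mu$ into a measure $\mu'$ with $\|\mu'\|\le\|\mu\|$. Apply Lemma B.2 with $\eta/4$ at every grid point, and put $b_{kj}=\mu'(k)c_{kj}$. Then
$$\Big\|S\mu-\sum_{k,j}b_{kj}\big([\tau_{kj}R^2]-\delta_0\big)\Big\|\le\frac\eta2\|\mu\|,\qquad\sum_{k,j}|b_{kj}|\,\mathsf Ew(\tau_{kj})\le J^3y_*\|\mu\|.\tag{B.8}$$
Also $|b_{kj}|\le2J\ell^{1/2}/y_*\le1$ for large $\ell$.

Consider the norm $\int|f(t)|\max(e^t,e^{\bar rt})\,dt$. For $x\ge0$, the function $\nu(\cdot+x)$ and its first two derivatives have norm $O(e^{-x})$. For $|c|\le1$, $0<h\le1$ and $i\ge1$, Taylor's formula gives, in this norm,
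$$\nu(\cdot+(i-c)h)-\nu(\cdot+ih)=c\{\nu(\cdot+(i-1)h)-\nu(\cdot+ih)\}+O(|c|h^2e^{-ih}).$$
Sum over $i\le I$ and use (B.1). For any block $Y=\tau R^2$,
$$\Big\|c\,\mathcal L(Y)-\sum_{i\le I}\big\{\mathcal L(e^{-(i-c)h}Y)-\mathcal L(e^{-ih}Y)\big\}\Big\|_w\le C|c|(h+e^{-hI})\,\mathsf Ew(\tau).\tag{B.9}$$
The norms of the $I$ differences sum to at most $C|c|\,\mathsf Ew(\tau)$.

Define
$$Y^+_{kji}=e^{-(i-b_{kj})h}\tau_{kj}R^2,\qquad Y^-_{kji}=e^{-ih}\tau_{kj}R^2.$$
Let $Y^\pm$ be the sum of independent copies of the $Y^\pm_{kji}$. The law of $Y^-$ does not depend on $\mu$, and each block has $\mathsf Ew(Y^\pm_{kji})\le CJ\ell^{-1/2}\le1$.

Choose $h$ small and $I$ large, depending on $J$ and $\eta$. By (B.6), (B.8) and (B.9), the differences $\Delta_{kji}=[Y^+_{kji}]-[Y^-_{kji}]$ satisfy
$$\Big\|S\mu-\sum\Delta_{kji}\Big\|\le\frac{3\eta}4\|\mu\|,\qquad\sum\|\Delta_{kji}\|\le C_\eta\|\mu\|.$$
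Each $[Y^\pm_{kji}]$ is within $C/y_*$ of $\delta_0$. By (B.5), any convolution of $O(\ell)$ such laws is within $O(\ell/y_*)$ of $\delta_0$. Exchanging the blocks one at a time therefore gives
$$\Big\|[Y^+]-[Y^-]-\sum\Delta_{kji}\Big\|=O(\ell/y_*)\|\mu\|,$$
which is at most $\eta\|\mu\|/4$ for large $\ell$. □

**PROOF OF THEOREM 3.1.** Put $L=\lfloor\varepsilon\ell\rfloor$, and apply Lemma B.3 with $3\eta=e^{-2A/\varepsilon}$.

*Step 1: two chains with nearly equal counts.* Let $Y$ be as in (i). For $0\le l<L$, define
$$\tau_0^-=Y,\qquad\tau_0^+=0,\qquad\tau_{l+1}^\pm=U_l^2\tau_l^\pm+Y_l^\pm.$$
The variables introduced at each step are independent of each other and of the past. The $U_l$ are uniform on $[0,1]$, and each $Y_l^-$ is a copy of $Y^-$.

We choose the laws of the $Y_l^+$ inductively, together with a decomposition
$$[\tau_l^-]-[\tau_l^+]=\mu_l+e_l$$
into measures of total mass zero. Start with $e_0=0$ and $\mu_0=[Y]-\delta_0$. By (B.6), $\|\mu_0\|\le y_*^{-2}$.

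Write $\mu_l=\sum_{k\ge1}\mu_l(k)(\delta_k-\delta_0)=\mu_l'+\mu_l''$, where $\mu_l'$ collects the terms with $k\le k^*$. Then $\|\mu_l'\|\le2\|\mu_l\|$. Choose $Y_l^+$ by applying Lemma B.3 to $\mu_l'$. The decomposition at step $l+1$ holds with
$$\mu_{l+1}=S\mu_l'*[Y_l^-]-S[\tau_l^+]*\big([Y_l^+]-[Y_l^-]\big),\qquad e_{l+1}=S(e_l+\mu_l'')*[Y_l^-].$$

By (B.5), both $[Y_l^-]$ and $S[\tau_l^+]$ are within $O(\ell^2/y_*)$ of $\delta_0$, uniformly in $l<L$. Thus
$$\|\mu_{l+1}\|\le(2\eta+o(1))\|\mu_l\|\le3\eta\|\mu_l\|.$$
The induction can continue, and $\|\mu_L\|\le e^{-A\ell}y_*^{-2}$.

For the remainder use the norm $\|\mu\|_*=\sum_k(1+k)|\mu(k)|\le2\|\mu\|$. It is submultiplicative under convolution, and $S$ does not increase it. By (B.1), $\|\mu_l''\|_*\le3e^{-A\ell}\|\mu_l\|$. Also $\|[Y_l^-]\|_*=1+O(\ell/y_*)$. Hence $\|e_L\|_*\le C\ell e^{-A\ell}y_*^{-2}$. For large $\ell$, uniformly in the law of $Y$,
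$$\big\|[\tau_L^-]-[\tau_L^+]\big\|_*\le e^{-A\ell}.\tag{B.10}$$

*Step 2: the kernel.* Let $n_0=O(\ell^2)$ be one plus the number of blocks in a chain. Let $G_l,G_l'$ be independent standard exponential variables, each written as half a sum of two squared normals. Put
$$U_l=\frac{G_l}{G_l+G_l'},\qquad\varrho=\prod_{l<L}\frac{G_l+G_l'}{\sqrt6}.$$
The $U_l$ are uniform and independent of $\varrho$, and $\mathsf E\varrho^2=1$.

Define $K(y,\cdot)$ as follows. Run the minus chain from $y$, draw a count $N_0$ with law $[\tau_L^-]$, and return
$$\varrho\,(\chi^2_{n_0+2N_0})^{1/2}Z_0,$$
where $Z_0$ is standard normal and the three factors are independent. The kernel does not depend on the law of $Y$, because the law of $Y^-$ does not.

Its second moment is $n_0+2\mathsf E\tau_L^-/y_*=a_0+a_1y$, with $a_1=2\cdot3^{-L}/y_*$. Each block has mean at most 1, so $1\le a_0=O(\ell^2)$. These give the stated bounds on $a_0$ and $a_1$.

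*Step 3: the polynomial.* We can write $\tau_L^+=|g|^2$ for a vector $g\in\mathbb R^{n_0}$. Its first coordinate is zero. Every other coordinate is a Gaussian polynomial of degree at most $(1+\varepsilon)\ell$ times a product of distinct $U_l$. Multiplication by $\varrho$ clears all denominators. With independent standard normal vectors $Z,Z'\in\mathbb R^{n_0}$,
$$V=\varrho\,\big(\sqrt{2/y_*}\,g+Z\big)^TZ'$$
is therefore a centered Gaussian polynomial. Its degree is at most $(1+\varepsilon)\ell+2L+1\le(1+4\varepsilon)\ell$.

Given $g$, the variable $|\sqrt{2/y_*}\,g+Z|^2$ is noncentral chi-square. Its unconditional law is thus that of $\chi^2_{n_0+2N_0}$ with $N_0\sim[\tau_L^+]$. It is independent of $\varrho$.

So $\mathcal L(V)$ and $\mathcal L(Y)K$ arise from $[\tau_L^+]$ and $[\tau_L^-]$ through the same Markov kernel, whose second moment at $k$ is $n_0+2k$. Both bounds in (i) follow from (B.10).

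For (ii), apply the same construction to the minus chain started from $f^2$. The first coordinate of $g$ is now $f\prod_{l<L}U_l$, and the resulting polynomial has law exactly $\mathcal L(f^2)K$. □
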